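# Restarted Subspace Observers: Uniform State Estimation at Orders Given by Singular Values and the Lyapunov Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace observer of Tranninger, Seeber, Steinberger, Horn and Pötzsche solves a Riccati equation whose order $j^\star$ is determined by Bohl exponents. This work shows that periodic restarts of the subspace allow a lower order under weaker assumptions. For bounded, uniformly detectable linear systems, it suffices to count the singular values of the transition matrix that do not decay uniformly exponentially, provided that the restarts use a finite preview of the model. This number never exceeds $j^\star$. The result extends locally to nonlinear systems, with assumptions on the true trajectory only. No preview is needed for time-invariant or periodic systems with observable linearizations on a compact forward invariant set. One finite list of subspaces, drawn once at random, then gives local uniform exponential convergence on all trajectories in the set, and the integer part of the Lyapunov dimension is a sufficient order. Examples show that order $2$ may suffice while $j^\star\ge n-2$, and that the bound for random lists cannot in general be lowered by more than one.

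## 1. Introduction

The cost of the Riccati equation limits the use of Kalman-type observers for large systems. This work considers a model

$$\dot x=f(t,x),\qquad y=h(t,x),\qquad t\ge0, \tag{1.1}$$

with state $x(t)\in\mathbb R^n$ and output $y(t)\in\mathbb R^p$. Known inputs are included in the time dependence. The observer has the form

$$\dot{\hat x}=f(t,\hat x)+L(t)\,[y-h(t,\hat x)]. \tag{1.2}$$

The aim is uniform exponential convergence of the error $e=x-\hat x$, with a gain computed from only $k<n$ tangent vectors and a $k\times k$ Riccati equation. The number $k$ is called the *order*. Such reductions are common in data assimilation, where few directions are unstable compared with the dimension of the model [2].

### 1.1. Related Work and Contribution

The starting point is the work of Tranninger et al. [1]. There, a subspace is transported by the linearized flow. Its dimension $j^\star$ is chosen so that the remaining diagonal entries of a continuous QR decomposition have negative upper Bohl exponents. For linear systems, [1, Theorem 4.3] gives a uniformly exponentially stable error system if the dynamics on the subspace are uniformly completely observable. The local nonlinear version [1, Theorem 5.2] assumes bounds on the Riccati solution and evaluates $j^\star$ along the estimate. A necessary and sufficient detectability condition is known for systems with an exponential dichotomy [3].

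Other low-rank results rely on additional structure. Frank and Zhuk [4] assume forward regularity along the estimate and need as many outputs as there are nonnegative Lyapunov exponents. González-Tokman and Hunt [5] treat hyperbolic systems. The ensemble size in [6] is proportional to the number of outputs, and the unobserved components must satisfy a squeezing condition. The results in [7, 8] concern linear time-invariant systems, and [9] treats time-varying systems with structured eigenspaces. Numerical studies relate the required rank to the number of positive Lyapunov exponents [10] or to a local Kaplan–Yorke dimension [11].

The present work restarts the observer of [1] at equally spaced instants. It requires no regularity, ergodicity, dichotomy or dominated splitting, and it retains uniform convergence. The contributions are as follows.

1. For bounded linear systems, $j^\star$ is replaced by a singular value index $k_S\le j^\star$. Observability on the subspace is replaced by detectability, which is necessary (Theorem 4.2). Each new subspace is selected using the system matrix on the next interval.
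2. The same order suffices locally for nonlinear systems, also under small persistent disturbances (Theorem 5.2). All assumptions concern the true trajectory, and no Riccati bound is assumed. Without restarts this statement is false, even at order $j^\star$ (Example 6.1).
3. For time-invariant or periodic systems on a compact forward invariant set, one fixed list of subspaces serves all trajectories (Theorem 5.4). If the linearizations are observable, the integer part $k_V$ of the Lyapunov dimension is a sufficient order. If the topological entropy vanishes, detectability and order $k_S$ suffice. This observer is causal and has the same differential states as that of [1] at equal order.

The numbers $k_V$ and $j^\star$ are not comparable in general, but $j^\star-k_V$ can be arbitrarily large (Example 6.2).

Several ingredients are known. Refreshing tangent vectors is a practical device in data assimilation [12]. The shift in the Riccati equation is taken from [13], and capturing dominant singular directions by a random subspace is the idea of the randomized range finder [14]. The third contribution adapts the covering argument of Douady and Oesterlé [15]. The new step is to let the radii of the cover follow the amplification of the observer error, which turns the covering sum into a supermartingale.

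Section 2 collects preliminaries, and Section 3 introduces the two orders. Sections 4 and 5 treat linear and nonlinear systems. Section 6 contains the examples, and Section 7 concludes.

*Notation:* The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and $\preceq$ is the order on symmetric matrices. The singular values of $M$ are $\sigma_1(M)\ge\dots\ge\sigma_n(M)$. The products $\omega_i=\sigma_1\cdots\sigma_i$, with $\omega_0=1$, are submultiplicative. A *frame* is an $n\times k$ matrix with orthonormal columns, and a *random frame* has the rotation invariant distribution. Throughout, $1\le k<n$. The constant $c$ may change from line to line.

## 2. Preliminaries

Consider the linear system

$$\dot x=A(t)x,\qquad y=C(t)x, \tag{2.1}$$

with continuous coefficients satisfying $\|A(t)\|,\|C(t)\|\le a$. Its transition matrix is $\Phi(t,s)$.

### 2.1. Detectability

**Definition 2.1 (detectability margin).** The pair $(A,C)$ is *detectable with margin* $\alpha\ge0$ if there are $\Gamma\ge1$ and a measurable gain $L_0$ with $\|L_0(t)\|\le\Gamma$ such that the transition matrix of $A+\alpha I-L_0C$ has norm at most $\Gamma e^{-(t-s)/\Gamma}$ for $t\ge s\ge0$.

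For $\alpha=0$, this is uniform exponential detectability as used in [1], and the pair is simply called *detectable*. The next fact is classical [16]. Its proof is included to track the constants.

**Lemma 2.2 (observable systems).** Suppose that, for some $H,b>0$,

$$\int_{t-H}^t\Phi(s,t)^TC(s)^TC(s)\Phi(s,t)\,ds\succeq bI\qquad\text{for all }t\ge H.$$

Then $(A,C)$ is detectable with every margin $\alpha$, and $\Gamma$ depends only on $a,H,b,\alpha$.

*Proof.* Let $Y(t)$ be the same integral with the additional weight $e^{-2(\alpha+1)(t-s)}$. It is bounded and uniformly positive definite, and

$$\dot Y\preceq C^TC-2(\alpha+1)Y-A^TY-YA.$$

Set $L_0=Y^{-1}C^T$ for $t\ge H$ and $L_0=0$ before. For $t\ge H$, solutions of $\dot e=(A-L_0C)e$ satisfy $\frac{d}{dt}e^TYe\le-2(\alpha+1)e^TYe$. ∎

### 2.2. Reduced QR Decomposition

A frame is transported by

$$\dot{\bar Q}=A\bar Q-\bar QB_1,\qquad B_1=\bar Q^TA\bar Q-S_1, \tag{2.2}$$

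where $S_1$ is the skew-symmetric matrix that makes $B_1$ upper triangular. The solution remains a frame, and $\operatorname{ran}\bar Q(t)=\Phi(t,s)\operatorname{ran}\bar Q(s)$; see [1, Section 3.4].

For an invertible matrix $M$ and a frame $U$, define the *residual*

$$\theta(M,U)=\max_{\|v\|=1}\operatorname{dist}(Mv,\operatorname{ran}MU)=\max\{\|M^Tu\|:\|u\|=1,\ u\perp\operatorname{ran}MU\}. \tag{2.3}$$

The first expression and the Eckart–Young theorem give

$$\sigma_{k+1}(M)\le\theta(M,U)\le\sigma_1(M),\qquad \theta(M'M,U)\le\|M'\|\,\theta(M,U). \tag{2.4}$$

If $\bar Q$ consists of the first $k$ columns of a full QR decomposition, then $\theta(\Phi(t,s),\bar Q(s))$ is the norm of the transition matrix of the trailing triangular block. A bounded triangular system is uniformly exponentially stable exactly when its diagonal entries have negative upper Bohl exponents; see [1, Section 3.3]. The condition $k\ge j^\star$ of [1] is therefore equivalent to

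$$\theta(\Phi(t,s),\bar Q(s))\le c\,e^{-\gamma(t-s)}\qquad\text{for some }c,\gamma>0\text{ and all }t\ge s\ge0. \tag{2.5}$$

## 3. Two Orders for Linear Time-Varying Systems

### 3.1. Singular Value and Volume Exponents

Define

$$\mu_i=\limsup_{H\to\infty}\frac1H\sup_{t\ge0}\ln\sigma_i(\Phi(t+H,t)),\qquad \nu_i=\limsup_{H\to\infty}\frac1H\sup_{t\ge0}\ln\omega_i(\Phi(t+H,t)).$$

For a family of systems with a common bound $a$, the suprema also extend over the family. For every $\varepsilon>0$, boundedness of $A$ gives $\sigma_i(\Phi(t,s))\le c\,e^{(\mu_i+\varepsilon)(t-s)}$ for $t\ge s$. The same holds for $\omega_i$ and $\nu_i$.

With the convention $\mu_{n+1}=\nu_{n+1}=-\infty$, set

$$k_S=\min\{i\ge0:\mu_{i+1}<0\},\qquad k_V=\min\{i\ge0:\nu_{i+1}<0\}.$$

For the linearizations on an attractor, $k_V$ is the integer part of the Lyapunov dimension formed from the global Lyapunov exponents. It can be bounded without computing trajectories, because $\nu_i$ is at most the supremum of the sum of the $i$ largest eigenvalues of $\frac12(A+A^T)$ [17, Chapter V].

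**Proposition 3.1 (comparison of orders).** For system (2.1), $k_S\le k_V$. Moreover, $k_S\le j^\star$ for every initialization of the QR decomposition.

*Proof.* The first claim follows from $\sigma_i^i\le\omega_i$. The second follows from (2.4) and (2.5), the cases $j^\star=0$ and $j^\star=n$ being immediate. ∎

### 3.2. Random Frames

**Lemma 3.2 (tail of the residual).** There is $c_0=c_0(n)\ge1$ such that, for every invertible $M$, every $\rho>0$ and a random frame $U$,

$$\mathbb P\big(\theta(M,U)\ge\rho\big)\le c_0\prod_{i=1}^{k+1}\min\{1,\sigma_i(M)/\rho\}. \tag{3.1}$$

The proof is given in the appendix. The bound will be combined with the function

$$W_\rho(M)=\prod_{i=1}^{k+1}\max\{\sigma_i(M),\rho\}=\max_{0\le i\le k+1}\omega_i(M)\rho^{k+1-i}.$$

It is nondecreasing in $\rho$, and the second expression shows that

$$W_{\rho\rho'}(MM')\le W_\rho(M)W_{\rho'}(M'). \tag{3.2}$$

**Lemma 3.3 (volume estimate).** For every invertible $M$ and a random frame $U$,

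$$\mathbb E\,W_{\theta(M,U)}(M)\le2^{k+1}c_0\Big(1+\log_2\frac{\sigma_1(M)}{\sigma_{k+1}(M)}\Big)\omega_{k+1}(M).$$

*Proof.* Since $\max\{\sigma,\rho\}\min\{1,\sigma/\rho\}=\sigma$, inequality (3.1) gives

$$W_{2\rho}(M)\,\mathbb P(\theta\ge\rho)\le2^{k+1}c_0\,\omega_{k+1}(M).$$

By (2.4), $\theta$ lies in one of the intervals $[\rho,2\rho)$ with $\rho=2^l\sigma_{k+1}\le\sigma_1$ and $l\ge0$. Summing over $l$ proves the claim. ∎

## 4. Uniform Detectability of Linear Time-Varying Systems

Fix a shift $\alpha\ge0$, a matrix $P_0$ and a continuous weight $G_1(t)$. Both matrices are symmetric of size $k$, with eigenvalues in $[g_1,g_2]$, where $g_1>0$. With $\bar Q$ from (2.2) and $\bar C=C\bar Q$, let

$$\dot P_1=(B_1+\alpha I)P_1+P_1(B_1+\alpha I)^T-P_1\bar C^T\bar CP_1+G_1,\qquad L=\bar QP_1\bar C^T. \tag{4.1}$$

At the instants $t_j=jT$, where $T\ge1$ is an integer, the gain is *restarted* with a frame $U_j$:

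$$\bar Q(t_j)=U_j,\qquad P_1(t_j)=P_0. \tag{4.2}$$

The estimate itself remains continuous. For $\alpha=0$ and no restart after time $0$, this is the observer of [1]. The transition matrix of the error system $\dot e=(A-LC)e$ is denoted by $\Psi$.

Two bounds hold without detectability. Choose $p_1\in(0,g_1)$ with $2ap_1+a^2p_1^2<g_1$. A unit eigenvector $v$ of $P_1$ with eigenvalue $p_1$ would satisfy $v^T\dot P_1v>0$, so the smallest eigenvalue cannot fall to $p_1$. Consequently,

$$P_1\succeq p_1I,\qquad \tfrac{d}{dt}\operatorname{tr}P_1\le2(a+\alpha)\operatorname{tr}P_1+kg_2. \tag{4.3}$$

In particular, the restarted gain is bounded for each fixed $T$.

**Lemma 4.1 (error and residual).** Let $(A,C)$ be detectable with margin $\alpha$. There are constants $p_2$, $K$ and $\bar\alpha>\alpha$, depending only on $a,\alpha,\Gamma,g_1,g_2$, such that $P_1\preceq p_2I$ and

$$\theta(\Phi(t,s),\bar Q(s))\le\|\Psi(t,s)\|\le K\max_{s\le\tau\le t}e^{-\bar\alpha(t-\tau)}\theta(\Phi(\tau,s),\bar Q(s)) \tag{4.4}$$

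whenever $(s,t)$ contains no restart. Moreover,

$$\|\Psi(t_{j+1},t_j)\|\le K\max_{l=0,\dots,T}e^{-\bar\alpha(T-l)}\theta(\Phi(t_j+l,t_j),U_j). \tag{4.5}$$

*Proof.* Between restarts, $P=\bar QP_1\bar Q^T$ satisfies

$$\dot P=(A+\alpha I)P+P(A+\alpha I)^T-PC^TCP+\bar QG_1\bar Q^T.$$

Put $A_0=A+\alpha I-L_0C$. From $(PC^T-L_0)(PC^T-L_0)^T\succeq0$, it follows that

$$\dot P\preceq A_0P+PA_0^T+(\Gamma^2+g_2)I.$$

Variation of constants gives $\|P\|\le p_2:=\Gamma^2g_2+\Gamma^3(\Gamma^2+g_2)/2$.

Let $e$ solve the error system, and set $\Pi=I-\bar Q\bar Q^T$ and $\zeta=\bar Q^Te$. Since $\Phi(t,\tau)L(\tau)$ has range in $\operatorname{ran}\bar Q(t)$, variation of constants also gives

$$\Pi(t)e(t)=\Pi(t)\Phi(t,s)e(s). \tag{4.6}$$

The matrix $\Pi(t)\Phi(t,s)$ has norm $\theta(\Phi(t,s),\bar Q(s))$, which proves the lower bound in (4.4).

Using $B_1+B_1^T=\bar Q^T(A+A^T)\bar Q$, one obtains

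$$\dot\zeta=(B_1-P_1\bar C^T\bar C)\zeta+\big[\bar Q^T(A+A^T)-P_1\bar C^TC\big]\Pi e.$$

The bracket has norm at most $2a+p_2a^2$. Along the homogeneous equation, $V=\zeta^TP_1^{-1}\zeta$ satisfies

$$\dot V=-2\alpha V-\|\bar C\zeta\|^2-\zeta^TP_1^{-1}G_1P_1^{-1}\zeta\le-(2\alpha+g_1/p_2)V.$$

With $\eta=g_1/(4p_2)$, it follows that

$$\|\zeta(t)\|\le\sqrt{p_2/p_1}\Big(e^{-(\alpha+2\eta)(t-s)}\|e(s)\|+(2a+p_2a^2)\int_s^te^{-(\alpha+2\eta)(t-\tau)}\|\Pi(\tau)e(\tau)\|\,d\tau\Big).$$

Together with (4.6) and $\theta(I,\bar Q(s))=1$, this proves (4.4) for $\bar\alpha=\alpha+\eta$. By (2.4), rounding $\tau$ down to an integer costs at most a factor $e^{a+\bar\alpha}$. Enlarging $K$ yields (4.5). ∎

A frame $U_j$ is called *admissible* if

$$\theta(\Phi(t_j+l,t_j),U_j)\le2c_0T\,\sigma_{k+1}(\Phi(t_j+l,t_j)),\qquad l=1,\dots,T. \tag{4.7}$$

This condition involves only $A$ on $[t_j,t_{j+1}]$. By Lemma 3.2, a random frame violates each inequality with probability at most $1/(2T)$. Hence at least half of all frames are admissible.

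**Theorem 4.2 (uniform detectability).** Let $k\ge k_S$.

1. Suppose that $(A,C)$ is detectable with margin $\alpha$, and let $0<\gamma<\min\{\bar\alpha,-\mu_{k+1}\}$. For all sufficiently large $T$ and all admissible frames, the gain (4.1)–(4.2) is bounded and
$$\|\Psi(t,s)\|\le K_Te^{-\gamma(t-s)},\qquad t\ge s\ge0.$$
2. If the error system is uniformly exponentially stable for some $T$ and some frames, then $(A,C)$ is detectable.

*Proof.* Choose $\gamma'$ with $\gamma<\gamma'<\min\{\bar\alpha,-\mu_{k+1}\}$. Then $\sigma_{k+1}(\Phi(t+l,t))\le ce^{-\gamma'l}$. Relations (4.5) and (4.7) give, with $c$ independent of $T$,

$$\|\Psi(t_{j+1},t_j)\|\le cTe^{-\gamma'T}\le\tfrac12e^{-\gamma T} \tag{4.8}$$

for large $T$. The gain is bounded, so the two incomplete intervals at the ends of $[s,t]$ contribute a constant factor. This proves the first statement. The second follows because the gain is bounded by (4.3). ∎

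**Remark 4.3.** By (2.5) and (4.4), the observer of [1] has a bounded gain and a uniformly exponentially stable error system exactly when $(A,C)$ is detectable and $k\ge j^\star$. The lower bound in (4.4) holds for every gain with range in the transported subspace. No different choice of such a gain can therefore lower the order below $j^\star$.

## 5. Nonlinear Observer Design

### 5.1. Restarted Extended Subspace Observer

The observer for (1.1) is

$$\dot{\hat x}=f(t,\hat x)+\hat L\,[y+d_1-h(t,\hat x)]+d_2. \tag{5.1}$$

The gain $\hat L$ is generated by (2.2), (4.1) and (4.2), with the Jacobians $f_x(t,\hat x)$ and $h_x(t,\hat x)$ in place of $A$ and $C$. The measurable disturbances satisfy $\|d_1(t)\|,\|d_2(t)\|\le\delta$. If the observer is switched on between two restarts, it begins with $P_0$ and any frame.

Let $\mathcal X$ be a set of solutions of (1.1) on $[0,\infty)$, possibly a single one. The following assumptions are used.

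- **(b1)** There are $a,r_*>0$ such that, for every $x\in\mathcal X$, the functions $f,h,f_x,h_x$ are continuous on the tube $\{(t,z):\|z-x(t)\|\le r_*\}$. On this tube, $f_x$ and $h_x$ are bounded by $a$ and are $a$-Lipschitz in $z$.
- **(b2)** The linearizations $\big(f_x(t,x(t)),h_x(t,x(t))\big)$, $x\in\mathcal X$, are detectable with margin $\alpha$ and a common constant $\Gamma$.

The exponents and orders of Section 3 now refer to this family of linearizations. The corresponding matrices of Section 4 are written $\Phi_x$ and $\Psi_x$.

The observer is called *robustly convergent on* $\mathcal X$ if there are $\epsilon,K_*,\gamma>0$ with the following property. For every $x\in\mathcal X$ and every initial time $s_0\ge0$ with $\|e(s_0)\|+\delta\le\epsilon$, the estimate exists for all later times and

$$\|e(t)\|\le K_*e^{-\gamma(t-s)}\|e(s)\|+K_*\delta,\qquad t\ge s\ge s_0. \tag{5.2}$$

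For $\delta=0$, this is local uniform exponential stability, with constants common to all trajectories in $\mathcal X$.

### 5.2. Convergence Analysis

**Lemma 5.1 (passage from the linearization).** Assume (b1). Fix integers $T,N\ge1$ and numbers $\gamma,\epsilon_0>0$, and call the intervals $[iNT,(i+1)NT]$ *blocks*. Suppose that, whenever a block is entered at time $s$ with $\|e(s)\|\le\epsilon_0$, the frames used in it satisfy

$$\|\Psi_x(s+NT,s)\|\le\tfrac12e^{-\gamma NT}. \tag{5.3}$$

Then the observer is robustly convergent with rate $\gamma$.

*Proof.* The constants below may depend on $NT$, but not on the trajectory, the block or the frames. While $\|e\|\le r_*$, relation (4.3) bounds $P_1$ and $\hat L$. Thus $\|\dot e\|\le c(\|e\|+\delta)$. If $E=\|e(s)\|+\delta$ is small, Gronwall's inequality keeps the estimate in the tube and gives

$$\|e(t)\|\le cE,\qquad s\le t\le s+NT. \tag{5.4}$$

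Let $s$ be the beginning of a block. Let $L$ be the gain generated with the same frames from the true linearization $(A,C)$. The equations for $(\bar Q,P_1)$ are polynomial, and both solutions stay in a fixed bounded set. They agree at each restart, and their coefficients differ by at most $cE$. Gronwall's inequality gives $\|\hat L-L\|\le cE$ on the block. Taylor's formula now yields

$$\|\dot e-(A-LC)e\|\le c(E^2+\delta).$$

By (5.3), there is $\epsilon_1\in(0,\epsilon_0]$ such that $E\le\epsilon_1$ implies

$$\|e(s+NT)\|\le e^{-\gamma NT}\|e(s)\|+c\delta.$$

If $\|e(s_0)\|+\delta$ is small enough, (5.4) and induction give $E\le\epsilon_1$ at the beginning of every subsequent block. Iterating the last inequality, and using (5.4) on incomplete blocks, proves (5.2). ∎

The *forecast* at $t_j$ is the solution of $\dot\xi=f(t,\xi)$ on $[t_j,t_{j+1}]$ with $\xi(t_j)=\hat x(t_j)$.

**Theorem 5.2 (frames chosen from a forecast).** Assume (b1), (b2) and $k\ge k_S$, and let $0<\gamma<\min\{\bar\alpha,-\mu_{k+1}\}$. Let each $U_j$ be admissible for the linearization along the forecast at $t_j$. Then, for all sufficiently large $T$, the observer is robustly convergent on $\mathcal X$ with rate $\gamma$.

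*Proof.* For $1\le l\le T$, let $M$ and $\hat M$ be the transition matrices from $t_j$ to $t_j+l$ along the true trajectory and the forecast. By (b1), there is $\epsilon_0(T)>0$ such that $\|e(t_j)\|\le\epsilon_0$ keeps the forecast in the tube and implies $\|M\hat M^{-1}\|,\|\hat MM^{-1}\|\le2$. Then

$$\theta(M,U_j)\le2\theta(\hat M,U_j)\le4c_0T\sigma_{k+1}(\hat M)\le8c_0T\sigma_{k+1}(M).$$

This is (4.7) up to a factor $4$. Hence (4.8) holds for $\Psi_x$ when $T$ is large, and Lemma 5.1 applies with $N=1$. ∎

**Remark 5.3.** If the assumptions of [1, Theorem 5.2] hold for the estimate $\hat x=x$, then the linearization along $x$ is detectable and $k\ge j^\star\ge k_S$. Under (b1), Theorem 5.2 therefore applies with $\alpha=0$. Selecting the frames does, however, require the input on the next interval and a test of (4.7). The next subsection removes both requirements for a class of systems.

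### 5.3. Fixed Frames for Time-Invariant and Periodic Systems

Let $f$ and $h$ be $1$-periodic in $t$, which includes time-invariant systems. Let $\mathcal K$ be a nonempty compact set that the period map sends into itself, and let $\mathcal X$ consist of all solutions with $x(0)\in\mathcal K$. Solutions are identified with their initial values. The topological entropy of the period map on $\mathcal K$ is denoted by $h_{\rm top}$.

**Theorem 5.4 (fixed frames).** In this setting, assume (b1), (b2) and one of the following conditions.

- **(V)** $\nu_{k+1}<0$, and $\nu_i\le(k+1-i)\alpha$ for $i=1,\dots,k$.
- **(E)** For some $i\in\{0,\dots,k\}$, both $h_{\rm top}<-(k+1-i)\mu_{i+1}$ and $h_{\rm top}\le(k+1-i)\alpha$.

Let $T$ be sufficiently large. Then almost every sequence $U_0,U_1,\dots$ of independent random frames has the following property: for all sufficiently large $N$, the observer that cycles through $U_0,\dots,U_{N-1}$ is robustly convergent on $\mathcal X$.

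Randomness enters only in the choice of the list. The resulting observer is deterministic, and no trajectory in $\mathcal X$ is excluded.

*Proof.* Let $F$ be the time-$T$ map, so that $DF(x)=\Phi_x(T,0)$. Set

$$\Theta(x,U)=\max_{l=0,\dots,T}e^{-\bar\alpha(T-l)}\theta(\Phi_x(l,0),U).$$

By (2.4), $e^{-aT}\le\sigma_{k+1}(DF(x))\le\Theta(x,U)\le e^{aT}$. With $K$ from Lemma 4.1, which does not depend on $T$, it suffices to show that

$$J_N:=\sup_{x\in\mathcal K}\prod_{j=0}^{N-1}K\,\Theta(F^jx,U_j)\longrightarrow0\quad\text{almost surely.} \tag{5.5}$$

Indeed, every block begins at a point of $\mathcal K$. Once $J_N\le1/4$, relation (4.5) gives (5.3) with $\gamma=(\ln2)/(NT)$.

By (b1) and (2.4), there is $r_0=r_0(T)>0$ such that

$$\Theta(x',U)\le2\Theta(x,U),\qquad \|F(x')-F(x)-DF(x)(x'-x)\|\le e^{-aT}\|x'-x\| \tag{5.6}$$

for all frames $U$ and all $x,x'\in\mathcal K$ with $\|x-x'\|\le r_0$. Steps 1–4 treat condition (V), and Step 5 treats condition (E).

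*Step 1: one restart interval.* Since $\bar\alpha>\alpha$, there is $\chi>0$ with $\nu_i-(k+1-i)\bar\alpha<-\chi$ for $i=0,\dots,k+1$. Therefore

$$W_{e^{-\bar\alpha(T-l)}}(\Phi_x(T,l))\le ce^{-\chi(T-l)}.$$

The singular values of $\Phi_x(l,0)$ lie in $[e^{-al},e^{al}]$, so Lemma 3.3 gives

$$\mathbb E\,W_{\theta(\Phi_x(l,0),U)}(\Phi_x(l,0))\le c(1+l)e^{-\chi l}.$$

Apply (3.2) at an index $l$ that attains the maximum in $\Theta$, and bound the result by the sum over all $l$. With $c_1=(5\sqrt n)^n$, this yields

$$c_1\,\mathbb E\,W_{4\Theta(x,U)}(DF(x))\le q:=c(1+T)^2e^{-\chi T}, \tag{5.7}$$

where $c$ is independent of $x$ and $T$. Take $T$ so large that $q<1$ and $Kq^{1/(k+1)}<1$. Since $W_\rho\ge\omega_{k+1}$, also $c_1\omega_{k+1}(DF(x))\le q$.

*Step 2: subdivision.* A *cell* is a pair $(B,r)$ with $\emptyset\ne B\subset\mathcal K$, $r>0$ and $\operatorname{diam}B\le r$. Its *size* is $r$, and its *mass* is $r^{k+1}$. Fix a point $x_B\in B$ in each cell.

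Let $r\le r_0$, write $\sigma_i=\sigma_i(DF(x_B))$, and let $\rho\ge\sigma_{k+1}$. By (5.6) and $e^{-aT}\le\sigma_n$, the set $F(B)$ lies in a box with side lengths $4\sigma_ir$. This box is covered by at most

$$\prod_{i=1}^n\big(1+4\sqrt n\,\sigma_i/\rho\big)\le c_1\rho^{-(k+1)}W_\rho(DF(x_B))$$

cubes of diameter $\rho r$. Their nonempty intersections with $F(B)$, each given the size $\rho r$, are the *children of $(B,r)$ at scale $\rho$*. Their total mass is at most

$$c_1W_\rho(DF(x_B))\,r^{k+1}. \tag{5.8}$$

*Step 3: a cover of small mass.* Fix $\varepsilon\in(0,1)$, and cover $\mathcal K$ by finitely many cells of size $r_0$. Repeatedly replace every cell by its children at scale $\sigma_{k+1}(DF(x_B))$. This scale is less than $1$, so the sizes stay below $r_0$. At this scale $W_\rho=\omega_{k+1}$, so each round multiplies the total mass by at most $q$. After some number $j_0$ of rounds, the result is a deterministic finite cover of $F^{j_0}(\mathcal K)$ with total mass $Z_{j_0}\le\varepsilon r_0^{k+1}$. Let $r_{\min}>0$ be its smallest size.

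*Step 4: a random cover.* Suppose that, for some $j\ge j_0$, a cover of $F^j(\mathcal K)$ with total mass $Z_j$ has been constructed from $U_0,\dots,U_{j-1}$. If $Z_j>r_0^{k+1}$, stop and set all later masses to zero. Otherwise all sizes are at most $r_0$. In this case, replace each cell by its children at the scale

$$\rho=\text{the least integer power of }2\text{ that is at least }2\Theta(x_B,U_j).$$

Only finitely many covers can occur at each stage, so the construction is measurable. By (5.6),

$$\Theta(x',U_j)\le\rho\le4\Theta(x_B,U_j)\qquad\text{for all }x'\in B. \tag{5.9}$$

The frame $U_j$ is independent of the current cover. Hence (5.7)–(5.9) give

$$\mathbb E[Z_{j+1}\mid U_0,\dots,U_{j-1}]\le qZ_j.$$

Thus $q^{-(j-j_0)}Z_j$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\varepsilon$,

$$Z_j\le r_0^{k+1}q^{j-j_0}\qquad\text{for all }j\ge j_0.$$

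On this event the construction never stops. For every $x\in\mathcal K$, the points $F^jx$, $j\ge j_0$, lie in a chain of cells, each a child of the preceding one. Following the sizes along this chain and using (5.9) gives

$$r_{\min}\prod_{j=j_0}^{N-1}\Theta(F^jx,U_j)\le Z_N^{1/(k+1)}\le r_0\,q^{(N-j_0)/(k+1)}.$$

The first $j_0$ factors in (5.5) are bounded, and $Kq^{1/(k+1)}<1$. Hence $J_N\to0$ with probability at least $1-\varepsilon$. Since $\varepsilon$ was arbitrary, (5.5) follows.

*Step 5: condition (E).* Choose $0<\lambda<\min\{\bar\alpha,-\mu_{i+1}\}$ and $0<\beta<k+1-i$ with $h_{\rm top}<\beta\lambda$. Lemma 3.2 gives $\mathbb P(\theta\ge\rho)\le c_0(\sigma_{i+1}/\rho)^{k+1-i}$, so $\mathbb E\,\theta^\beta\le c\,\sigma_{i+1}^\beta$. Consequently,

$$\mathbb E\,\Theta(x,U)^\beta\le c(1+T)e^{-\beta\lambda T},$$

with $c$ independent of $x$ and $T$. Let $E_N\subset\mathcal K$ be an $(N,r_0)$-spanning set for $F$ of least cardinality. Then $\limsup_N N^{-1}\ln|E_N|\le Th_{\rm top}$. Relation (5.6) and independence give

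$$\mathbb E\,J_N^\beta\le|E_N|\,\big[(2K)^\beta c(1+T)e^{-\beta\lambda T}\big]^N.$$

For large $T$, the right-hand side is summable in $N$. This proves (5.5). ∎

**Corollary 5.5 (Lyapunov dimension and zero entropy).** In the setting of this subsection, assume (b1). The conclusion of Theorem 5.4 holds in each of the following cases.

1. No linearization along $\mathcal X$ has a nonzero solution with identically vanishing output, $k\ge k_V$, and $\alpha\ge\max\{0,\nu_1,\dots,\nu_k\}$.
2. Assumption (b2) holds with $\alpha=0$, the entropy $h_{\rm top}$ vanishes, and $k\ge k_S$.

*Proof.* In the first case, the observability Gramian of each $x\in\mathcal K$ is positive definite on some interval $[0,H_x]$. Continuity and compactness give a common interval and a common lower bound. Periodicity and forward invariance extend this bound to all initial times, after lengthening the interval by one and adjusting the constant. Lemma 2.2 then gives (b2) for every $\alpha$.

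The geometric mean $\omega_i^{1/i}$ is nonincreasing in $i$, so $k\ge k_V$ implies $\nu_{k+1}<0$. Thus (V) holds. In the second case, (E) holds with $i=k$. ∎

## 6. Examples

The first example shows that Theorem 5.2 fails without restarts. It also shows that $j^\star$ cannot in general be taken from the true trajectory, as suggested in [1, Remark 5.3]. It does not contradict [1, Theorem 5.2], where $j^\star$ refers to the estimate.

**Example 6.1 (divergence without restarts).** Consider the trajectory $x=0$ of

$$\dot x_1=b(t)x_1+x_3^2,\qquad \dot x_2=-x_2+x_1x_3,\qquad \dot x_3=-x_3,\qquad y=x_1.$$

Let $T_1=100$ and $T_{i+1}=25T_i^2$. Choose a continuous $b$ with values in $[-10,1]$ that equals $-10$ on $[\sqrt{T_i},T_i-1]$ and $1$ on $[T_i,4T_i]$. The linearization has $A=\operatorname{diag}(b,-1,-1)$ and is detectable. For the standard basis, $j^\star=1$. Theorem 5.2 therefore applies with $k=1$.

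Now omit the restarts, and take $\alpha=0$, $\bar Q(0)=(1,0,0)^T$ and $\hat x(0)=(0,0,\varepsilon)^T$ with $\varepsilon>0$. Then $\bar Q=(q_1,q_2,0)^T$ and $\hat x_3=\varepsilon e^{-t}$. With $u=q_2/q_1$,

$$\dot u=-(1+b)u+\varepsilon e^{-t},\qquad \dot{\hat x}_1=(b-P_1q_1^2)\hat x_1+\varepsilon^2e^{-2t}.$$

The Jacobian restricted to the first two coordinates is triangular, and it is detectable with the gain $(2,0)^T$. Lemma 4.1 therefore bounds $P_1$.

Since $u(1)>0$, the first equation gives $\ln u\ge3T_i-O(\sqrt{T_i})$ on $[T_i,4T_i]$. As $q_1^2\le u^{-2}$, the integral of $P_1q_1^2$ over this interval tends to zero. Moreover $\hat x_1\ge0$, so for large $i$,

$$\hat x_1(4T_i)\ge\varepsilon^2\int_{T_i}^{T_i+1}e^{4T_i-s-1}e^{-2s}\,ds\ge\varepsilon^2e^{T_i-4}.$$

The error is unbounded for every $\varepsilon>0$.

The remaining examples use a horseshoe. Let $D_1,\dots,D_S$ be $m\times m$ matrices with positive determinant, where $S\ge2$ and $m\ge3$. In the unit square, choose $S$ disjoint closed vertical strips of width $1/(2S)$ and $S$ disjoint closed horizontal strips of height $\varepsilon<1/S$. During one time unit, move each vertical strip affinely onto a horizontal one by shrinking, translating and stretching it, keeping the strips disjoint.

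Cutoff functions turn this motion into a smooth $1$-periodic system $\dot v=g(t,v)$. With the same cutoffs, add a system $\dot z=E(t,v)z$ on $\mathbb R^m$ whose period map over strip $i$ is $D_i$. Take $x=(v,z)$ and $y=x$, so that $n=m+2$.

Let $\mathcal K$ consist of the points $(v,0)$ for which all forward iterates of $v$ lie in the vertical strips. This set is compact and forward invariant, and every sequence of strips occurs as an itinerary. Along these trajectories, the Jacobian is block diagonal and depends only on time and the current strip. The period map has derivative $\operatorname{diag}(2S,\varepsilon,D_i)$.

**Example 6.2 (order $2$ versus order $n-2$).** Let $S=2$, $\varepsilon=1/16$, $D_1=\operatorname{diag}(2,\varepsilon,\dots,\varepsilon)$ and $D_2=\varepsilon R$. Here $R$ is a cyclic permutation with signs chosen so that $\det R=1$. Both derivatives of the period map satisfy $\omega_3\le1/2$. Hence $k_V\le2$, and Corollary 5.5 gives an observer of order $2$ for all of $\mathcal K$.

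Consider the itinerary made of runs of the symbol $1$, of lengths $3,3^2,3^3,\dots$, separated by single symbols $2$. Transport any frame of order $k<m$ without restarts. Some nonzero vector $(0,w)$ with $w\in\mathbb R^m$ is orthogonal to the initial frame. The corresponding adjoint solution remains orthogonal to $\bar Q(t)$, and at integer times it satisfies $w(t+1)=(D_i^{-1})^Tw(t)$.

In the rescaled vector $\varepsilon^tw(t)$, symbol $1$ damps the first entry by $\varepsilon/2$, and symbol $2$ permutes the entries cyclically up to signs. At the start of run $i>m$, the entry in first position has been damped at most $\frac32\,3^{i-m}$ times. Every other entry has been damped at least $3^{i-m+1}$ times.

Follow a fixed nonzero entry. At the starting times $t$ of the runs in which it is first, the direction of $w(t)$ therefore tends to the first axis. For each fixed integer $H$, formula (2.3) gives, along these times,

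$$\theta(\Phi(t+H,t),\bar Q(t))\ge\frac{\|w(t)\|}{\|w(t+H)\|}\longrightarrow2^H.$$

Thus (2.5) fails. On this trajectory, $j^\star\ge n-2$ for every initialization.

**Example 6.3 (near optimality for random lists).** Let $w_1,\dots,w_S$ be a $1/16$-net of the unit sphere in $\mathbb R^m$, and set $D_i=\frac14I+\frac74w_iw_i^T$. Since $\omega_2(D_i)=1/2$, one has $k_S\le2$. The period map contracts $n$-dimensional volume on $\mathcal K$, so $k_V\le m+1$. It is shown next that the conclusion of Theorem 5.4 fails for every $k<m$, every $\alpha$ and every constant $G_1$.

Every unit vector $w$ satisfies $\|D_i^{-1}w\|\le\frac12+\frac4{16}=\frac34$ for some $i$. Given $U_j$, choose $\eta_j$ uniformly among the unit vectors of $\mathbb R^m$ with $(0,\eta_j)\perp\operatorname{ran}U_j$. By rotation invariance, the $\eta_j$ are independent and uniform on the sphere. Select the $T$ symbols of the $j$th interval successively, each time taking the first index that shrinks the adjoint solution starting at $\eta_j$ by at least the factor $3/4$.

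Let $z_j$ be the $z$-component of the linearized error at $t_j$, with $z_0\ne0$. The adjoint solution is orthogonal to the range of the gain, so its inner product with the error is constant on the interval. Hence

$$\|z_{j+1}\|\ge(4/3)^T|\eta_j^Tz_j|.$$

Since $\eta_j$ is independent of the earlier intervals, the variables $\ln(|\eta_j^Tz_j|/\|z_j\|)$ are independent and identically distributed, with a finite mean $-c_m$. The matrices $\Psi(t_{j+1},t_j)$ are also independent and identically distributed, and they are bounded together with their inverses. Their top Lyapunov exponent is at least $T\ln(4/3)-c_m$, which is positive for large $T$.

For independent, identically distributed invertible matrices with a finite second logarithmic moment, $N^{-1}$ times the logarithm of the spectral radius of the $N$-fold product converges almost surely to the top Lyapunov exponent [18]. Almost surely, this spectral radius therefore exceeds $1$ for all large $N$. Repeating the first $NT$ symbols gives a trajectory with an unstable linearized error system for the $N$-periodic list. This excludes (5.2).

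Random lists thus need order at least $m\ge k_V-1$ in this example, whereas frames chosen from a forecast need only order $2$.

## 7. Conclusions and Outlook

Restarts remove the need for one transported subspace to contain the unstable directions at all times. With a finite preview, detectability and order $k_S\le j^\star$ give uniform exponential convergence, globally for linear systems and locally for nonlinear ones. For time-invariant or periodic systems with observable linearizations on a compact forward invariant set, a fixed list of frames works at order $k_V$.

The proofs do not give practical values for the list length or the radius of convergence. It remains open whether the margin condition in (V) can be dropped, so that detectability alone would suffice at order $k_V$. The gap of one between Corollary 5.5 and Example 6.3 is also open.

## Appendix A. Proof of Lemma 3.2

By rotation invariance, assume $M=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Put $b_i=\min\{1,\sigma_i/\rho\}$ and $d=b_{k+1}$.

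If $\theta(M,U)\ge\rho$, normalize the vector $M^Tu$ for a maximizer $u$ in (2.3). This gives a unit vector $w$ with $U^Tw=0$ and $|w_i|\le b_i$. Divide it by an entry $w_l$ of largest modulus. Afterwards $w_l=1$ and $|w_i|\le\sqrt n\,b_i$ for all $i$. In particular, $\sqrt n\,b_l\ge1$.

Round the other entries toward zero to multiples of $d$. The resulting vector $w'$ satisfies $\|w'\|\ge1$ and $\|U^Tw'\|\le\sqrt n\,d$. For each possible $l$, it belongs to a deterministic set of cardinality at most

$$\prod_{i\ne l}\Big(1+\frac{2\sqrt n\,b_i}{d}\Big)\le d\prod_{i=1}^n\Big(1+\frac{2\sqrt n\,b_i}{d}\Big)\le(3\sqrt n)^n\,d^{-k}\,b_1\cdots b_{k+1}.$$

The first inequality holds because the omitted factor is at least $2/d$. The second uses $b_i\ge d$ for $i\le k+1$ and $b_i\le d$ otherwise.

For fixed $w'$, the ratio $\|U^Tw'\|^2/\|w'\|^2$ has the beta distribution with parameters $k/2$ and $(n-k)/2$. Hence $\mathbb P(\|U^Tw'\|\le\sqrt n\,d)\le c(n)\,d^k$. A union bound over $l$ and $w'$ proves (3.1). ∎

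## References

[1] M. Tranninger, R. Seeber, M. Steinberger, M. Horn, and C. Pötzsche, *Detectability conditions and state estimation for linear time-varying and nonlinear systems*, SIAM J. Control Optim., 60 (2022), pp. 2514–2537; arXiv:2106.13461.

[2] A. Trevisan and L. Palatella, *On the Kalman filter error covariance collapse into the unstable subspace*, Nonlin. Processes Geophys., 18 (2011), pp. 243–250.

[3] M. Tranninger, R. Seeber, M. Steinberger, and M. Horn, *Uniform detectability of linear time varying systems with exponential dichotomy*, IEEE Control Syst. Lett., 4 (2020); arXiv:2004.10533.

[4] J. Frank and S. Zhuk, *A detectability criterion and data assimilation for nonlinear differential equations*, Nonlinearity, 31 (2018); arXiv:1711.05039.

[5] C. González-Tokman and B. R. Hunt, *Ensemble data assimilation for hyperbolic systems*, Phys. D, 243 (2013), pp. 128–142.

[6] D. Sanz-Alonso and N. Waniorek, *Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems*, arXiv:2412.14318, 2024.

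[7] D. Tsuzuki and K. Ohki, *Low-rank approximated Kalman–Bucy filters using Oja's principal component flow for linear time-invariant systems*, IEEE Control Syst. Lett., 8 (2024), pp. 1583–1588.

[8] X. Cheng, D. Sanz-Alonso, and N. Waniorek, *Time-uniform accuracy of ensemble Kalman filters with localization*, arXiv:2609.23927, 2026.

[9] K. Ohki, *On the Oja-flow-based low-rank approximation of Kalman–Bucy filters for linear time-varying systems*, arXiv:2607.29034, 2026.

[10] K. Takeda and T. Miyoshi, *Noise-scaled accuracy of the ensemble Kalman filter with an instability-based minimum ensemble size*, Nonlin. Processes Geophys., 33 (2026), pp. 335–346.

[11] C. Quinn, T. J. O'Kane, and V. Kitsios, *Application of a local attractor dimension to reduced space strongly coupled data assimilation for chaotic multiscale systems*, Nonlin. Processes Geophys., 27 (2020), pp. 51–74.

[12] A. Carrassi, A. Trevisan, L. Descamps, O. Talagrand, and F. Uboldi, *Controlling instabilities along a 3DVar analysis cycle by assimilating in the unstable subspace: a comparison with the EnKF*, Nonlin. Processes Geophys., 15 (2008); arXiv:0804.2136.

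[13] K. Reif, F. Sonnemann, and R. Unbehauen, *An EKF-based nonlinear observer with a prescribed degree of stability*, Automatica, 34 (1998), pp. 1119–1123.

[14] N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[15] A. Douady and J. Oesterlé, *Dimension de Hausdorff des attracteurs*, C. R. Acad. Sci. Paris Sér. A, 290 (1980), pp. 1135–1138.

[16] M. Ikeda, H. Maeda, and S. Kodama, *Estimation and feedback in linear time-varying systems: a deterministic theory*, SIAM J. Control, 13 (1975), pp. 304–326.

[17] R. Temam, *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed., Springer, New York, 1997.

[18] R. Aoun and C. Sert, *Law of large numbers for the spectral radius of random matrix products*, Amer. J. Math., 143 (2021), pp. 995–1010.
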